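# A nearly quadratic speed-up from unbounded adaptive step-sizes on a planar split equilibrium problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Suleiman, Kumam, Rehman and Kumam (J. Inequal. Appl. 2021:136, 2021) proved strong convergence of a self-adaptive extragradient-CQ algorithm (SECQ). They assume that the relaxation parameters $\sigma_n$ stay below 2 and that the step-sizes stay bounded. We show that the second assumption can exclude almost every run, and with it a nearly quadratic speed-up.

For each integer $p\ge2$ and each $\gamma\in(0,\frac12)$, we construct a monotone split equilibrium problem in the plane, with a fixed anchor and a half-disc of starting points. Every run with bounded step-sizes needs at least order $\varepsilon^{-2(p-1)}$ iterations to reach error $\varepsilon$. For any prescribed sequence $\sigma_n\in[2\gamma,2-2\gamma]$, and anchor weights that are small enough in terms of $\varepsilon$, the SECQ needs only $O(\varepsilon^{-(p-1)}\log^2(1/\varepsilon))$ iterations, outside a set of starting points of area smaller than every power of $\varepsilon$. Without anchoring, the corresponding rate holds for the last iterate from almost every starting point. With the weights $1/(n+2)$, almost every run has unbounded step-sizes and is polynomially faster along a subsequence than any run with bounded ones. No parameter is randomized.

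**MSC:** 47J25; 65K10; 90C25; 37E05

**Keywords:** Split equilibrium problems; Self-adaptive step-sizes; Polyak step-size; Lower bounds; Boole maps

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H_1$. The *equilibrium problem* for a bifunction $f:C\times C\to\mathbb R$ asks for $x^*\in C$ such that $f(x^*,y)\ge0$ for all $y\in C$. We denote its solution set by $\mathrm{SOL}(f,C)$. Tran et al. [18] solved it for pseudomonotone $f$ by an extragradient method.

The *split feasibility problem* of Censor and Elfving [3] asks for $x^*\in C$ with $Ax^*\in Q$, where $A:H_1\to H_2$ is bounded and linear and $Q$ is closed and convex. The step-size of Byrne's CQ method [2] depends on $\|A\|$. López et al. [13] replaced it by

$$\mu_n=\sigma_n\frac{F(z_n)}{\|G(z_n)\|^2},\qquad \sigma_n\in(0,4),\tag{1}$$

where $z_n$ is the current point, $F=\frac12\operatorname{dist}(A\,\cdot,Q)^2$ and $G=\nabla F$. The choice $\sigma_n=1$ is Polyak's step-size [15].

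Both problems are contained in the *split equilibrium problem* (SEP), whose solution set is

$$\Omega=\{x\in\mathrm{SOL}(f,C):Ax\in\mathrm{SOL}(g,Q)\}.$$

Z. He [8] solved the monotone SEP by a proximal point CQ algorithm (PPCQ) with a fixed step-size. Suleiman et al. [17] combined extragradient steps, a step-size of the form (1) and an anchor in the SECQ. Their convergence theorem takes $\sigma_n\in(0,2)$ and assumes:

- (C1) $0<t_1\le\mu_n\le t_2$ whenever $G(z_n)\ne0$;
- (C2) $\liminf_n(2-\sigma_n)>0$;
- (C3) $\langle G(z_n),z_n-x^*\rangle\ge F(z_n)$ for all $x^*\in\Omega$.

The user can enforce (C2), but (C1) is a condition on the run itself. We therefore ask whether the runs permitted by (C2) satisfy (C1), and how much speed is lost by considering only those that do.

Faster rates are known for designed long-step schedules [6], for random step-sizes in quadratic or separable problems [1, 9], and for Polyak steps interlaced with many short steps [4]. Relaxed steepest descent has been observed to be fast and irregular [5, 16].

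The closest work is that of C. He et al. [7]. They showed that the classical worst-case rates of the step-size (1) are tight. They also showed that, for $\sigma_n=1$ and an ill-conditioned quadratic, their slow period-two orbit is unstable, and that this linear instability is absent for $\sigma_n=2$. They observed acceleration after the orbit escapes, but proved no improved rate for it. We know of no published theorem that gives the step-size (1), with a constant parameter, such a rate for all time and almost every starting point.

We prove such a rate on an explicit family of planar problems. Theorem 3.3 gives lower bounds for runs with bounded step-sizes. It also shows that on the same problems, with nonincreasing weights at most $\frac12$, parameters in $[2+2\gamma,4-2\gamma]$ yield (C1) from every starting point off one line. Theorem 3.8 shows that parameters in $[2\gamma,2-2\gamma]$ beat these lower bounds from almost every starting point. Thus the bound 2 chosen in [17] separates two different speeds.

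The ratio of the two residual components approximately follows a generalized Boole map, which preserves the Cauchy law [12]. Such a map also appears in Orabona and D'Orazio [14], for Polyak's step with an underestimated optimal value. Each visit of the ratio to a small neighbourhood of zero produces a long step. The difficulty is that a long step folds the state space and could concentrate a set of positive area on slow orbits. In our problem the step for $f$ turns the fold into a corner, which prevents this. The tools are invariant cones and shadowing [10], and an estimate for escape through a small hole, in the spirit of [11]. We prove all the estimates that we use.

## 2 Preliminaries

**Definition 2.1** A bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y$. It is *Lipschitz-type continuous* with constants $L_1,L_2>0$ if, for all $x,y,z$,

$$f(x,y)+f(y,z)\ge f(x,z)-L_1\|x-y\|^2-L_2\|y-z\|^2 .$$

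**Assumption A** ([17]) Both bifunctions are pseudomonotone with respect to their solution sets, jointly weakly continuous, Lipschitz-type continuous, and convex and subdifferentiable in the second variable. Moreover, $\Omega\neq\emptyset$.

Monotone bifunctions satisfy the first of these requirements.

Fix an integer $p\ge2$ and $\gamma\in(0,\frac12)$. The letters $c$ and $M$ denote positive constants that depend only on $p$ and $\gamma$ and may change from line to line. For $\theta\in[\gamma,1-\gamma]$, put

$$T(a)=(1-\theta)a-\frac\theta a,\qquad P(a)=\frac{(1-\theta)^2a^2+\theta^2}{(1-\theta)a^2+\theta},\qquad m(a)=\frac1{\sqrt{\gamma+a^2}}+\frac1{1+a^2}.$$

The Boole map $T$ sends each open half-line increasingly onto $\mathbb R$. We call $\alpha=\arctan a$ the *angle* of $a$.

**Lemma 2.2** *For $a\ne0$ the following hold, with $T=T(a)$ and $T'=T'(a)$.*

*(a) $(aT')^2=T^2+4\theta(1-\theta)$ and $1+T^2=(1+a^2)\big((1-\theta)^2+\theta^2/a^2\big)$.*

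*(b) In the angle coordinate, $T$ has derivative $1/P(a)$. We have $\gamma\le P\le1-\gamma$, and $\log P$ is an $M$-Lipschitz function of the angle.*

*(c) The two preimages $a_-<0<a_+$ of a point $a'$ satisfy*

$$a_+a_-=-\frac{\theta}{1-\theta},\qquad P(a_\pm)=\frac{a'-a_\mp}{a_\pm-a_\mp}.$$

*(d) $|a|T'm(T)\ge1$ and $T'm(T)\ge\big(1+\frac{c}{1+|a|}\big)m(a)$.*

*Proof* Expansion gives (a), and (a) gives the derivative in (b). The function $P$ is a weighted mean of $1-\theta$ and $\theta$, with weights $(1-\theta)\sin^2\alpha$ and $\theta\cos^2\alpha$. This proves the rest of (b). For (c), the preimages solve $(1-\theta)a^2-a'a-\theta=0$. Substitute $\theta=-(1-\theta)a_+a_-$ and $a'=(1-\theta)(a_++a_-)$ in $P$.

The first inequality in (d) follows from (a), since $4\theta(1-\theta)\ge\gamma$. Also,

$$T'^2(\gamma+a^2)\ge\gamma(1-\theta)^2+T^2+4\theta(1-\theta)\ge\gamma+T^2 .$$

Hence the first summand of $m$, viewed as a length element, is not contracted by $T$. By (b), the second is expanded by at least $1/(1-\gamma)$. The second summand is at least $c\,m(a)/(1+|a|)$, which proves (d). □

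**Lemma 2.3** *Let $a_{k+1}=T_k(a_k)$, where the $T_k$ are Boole maps with parameters in $[\gamma,1-\gamma]$, and let $0<\eta\le1$. The angles of the points $a_0$ with $|a_k|>\eta$ for $0\le k<\ell$ form a set of length at most $2\pi e^{-c\eta\ell}$.*

*Proof* The transfer operator of $T$ for angular length is

$$\mathcal PV(a')=P_+V(a_+)+P_-V(a_-),\qquad P_\pm=P(a_\pm).$$

Let $\phi(a)=\sqrt{1+a^2}$ and $\phi_\pm=\phi(a_\pm)$. By Lemma 2.2(c), $(1,a')=P_+(1,a_+)+P_-(1,a_-)$. Thus $\phi_+\phi_-\ge\phi(a')$, and

$$\mathcal P\phi(a')^2-\phi(a')^2=2P_+P_-(\phi_+\phi_--1-a_+a_-)\ge2\gamma^3\phi(a').$$

Lemma 2.2(a) gives $\phi_\pm\le\phi(a')/\gamma$. Consequently $\mathcal P\phi\ge\phi+\gamma^4$.

Put $V=1-\frac\gamma2\min\{1,\gamma^2\eta\phi/2\}$. If $\phi(a')\le2/(\gamma\eta)$, the minimum equals its second entry at $a'$ and at $a_\pm$. Hence $\mathcal PV(a')\le V(a')-\gamma^7\eta/4$.

Otherwise $|a'|>1/(\gamma\eta)$. One preimage has modulus at least $|a'|$, and $|a_+a_-|\le1/\gamma$, so the other has modulus less than $\eta$. Therefore $\mathcal P(V\mathbf 1_{|a|>\eta})(a')\le1-\gamma\le(1-\gamma/2)V(a')$.

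In both cases,

$$\mathcal P(V\mathbf 1_{|a|>\eta})\le(1-\gamma^7\eta/4)V .$$

The function $V$ does not depend on $\theta$, and $\frac12\le V\le1$. Iterating this inequality and integrating proves the lemma. □

## 3 Main results

We first recall the algorithm.

**Algorithm 3.1** (SECQ [17])

*Initialization:* Choose $x_1,u\in C$, weights $\delta_n$, parameters $\sigma_n$, and $\rho_n,r_n$ in a compact subinterval of $(0,\min\{\frac1{2L_1},\frac1{2L_2}\})$.

*Step 1:* Compute

$$y_n=\operatorname*{argmin}_{y\in C}\Big\{f(x_n,y)+\frac{\|y-x_n\|^2}{2\rho_n}\Big\},\qquad z_n=\operatorname*{argmin}_{y\in C}\Big\{f(y_n,y)+\frac{\|y-x_n\|^2}{2\rho_n}\Big\}.$$

*Step 2:* Perform the same two minimizations with $g$, $Q$, $r_n$ and $P_QAz_n$ in place of $f$, $C$, $\rho_n$ and $x_n$. Call the result $u_n$.

*Step 3:* Put $F(z_n)=\frac12\|Az_n-u_n\|^2$ and $G(z_n)=A^*(Az_n-u_n)$. Define $\mu_n$ by (1), with $\mu_n=0$ if $G(z_n)=0$, and set

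$$x_{n+1}=\delta_nu+(1-\delta_n)P_C\big(z_n-\mu_nG(z_n)\big).$$

In [17] the weights are required both to tend to zero and to stay away from zero. We drop the latter requirement, as do the experiments there, which use $\delta_n=1/(n+2)$. We also allow $\delta_n=0$ and $\sigma_n<4$, and we omit the stopping test. Write $\theta_n=\sigma_n/2$.

**The problem.** Three positive numbers $\kappa$, $\beta$ and $R\le\kappa^2$ will be taken sufficiently small, in this order, depending only on $p$ and $\gamma$. The constants $c,M$ are independent of them until stated otherwise.

Let $h(\tau)=\tau^p/p$. For $0\le\tau\le\frac12$, put

$$\mathbf n(\tau)=\big(h'(\tau),-\sqrt{1-h'(\tau)^2}\big),\qquad\zeta(\tau)=(\tau,0)-h(\tau)\mathbf n(\tau),$$

and define the closed convex sets

$$D=\{w\in\mathbb R^2:\langle w-\zeta(\tau),\mathbf n(\tau)\rangle\le0\ \text{ for }0\le\tau\le\tfrac12\},\qquad K=\{(\xi,\tau):|\xi|\le\kappa\tau\}.$$

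The data of the SEP are

$$\begin{gathered}C=H_1=\mathbb R^2,\qquad H_2=\mathbb R^3,\qquad A(\xi,\tau)=(\xi,\tau,0),\qquad Q=\{0\}\times D,\\ g=0,\qquad f(x,y)=\psi(y)-\psi(x),\qquad\psi=\tfrac{1-\beta}{2\beta}\operatorname{dist}(\cdot,K)^2 .\end{gathered}\tag{2}$$

We take $\rho_n=r_n=1$ and $u=(0,R)$. The starting point lies in the half-disc $X$, and the points $z_n$ will lie in the sector $S$:

$$X=\{(\xi,\tau):\tau>0,\ \xi^2+\tau^2\le R^2\},\qquad S=\{(\xi,\tau)\in X:|\xi|\le(1+\gamma/2)\kappa\tau\}.$$

For $z=(\xi,\tau)\in S$ and a parameter $\theta$, write

$$\lambda=\tau^{p-1},\qquad a=\frac{\xi}{h(\tau)},\qquad b=\frac a\lambda,\qquad\mu=\theta\,\frac{1+a^2}{a^2+\lambda^2},\qquad\nu=\mu\lambda^2 .$$

A subscript $n$ indicates the value at $z_n$. On $S$ we have

$$\tau\le\|z\|\le2\tau,\qquad\lambda\le\kappa^2,\qquad|a|\le2p\kappa/\lambda,\qquad\mu\ge\theta\ge\nu .\tag{3}$$

**Lemma 3.2** *Problem (2) is monotone, satisfies Assumption A with any $L_1,L_2>0$, and has $\Omega=\{0\}$. Let $x_1\in X$, $0<\theta_n\le2-\gamma$ and $0\le\delta_n<1$. Put*

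$$J=P_K+\beta(I-P_K),\qquad\Pi(z)=\big((1-\mu)\xi,\ (1-\nu/p)\tau\big).$$

*Then $x_n\in X$, $z_n=Jx_n\in S$, the step-size is the value of $\mu$ at $z_n$, and $x_{n+1}=\delta_nu+(1-\delta_n)\Pi(z_n)$. Moreover,*

$$\tau_{n+1}\ge(1-\delta_n)(1-\nu_n/p)\tau_n+\delta_nR\ge(1-\nu_n/p)\tau_n\ge\gamma\tau_n/2,\tag{4}$$

$$\|z_{n+1}\|\le\|x_{n+1}\|\le(1-c\nu_n)\|z_n\|+\delta_nR .\tag{5}$$

*Condition (C3) holds. If $\inf\theta_n>0$ and $\delta_n\to0$, then $x_n\to0$.*

*Proof* The function $\psi$ is smooth and convex, and $f(x,y)+f(y,z)=f(x,z)$. This gives the required properties of $f$, with $\mathrm{SOL}(f,C)=K$. Both minimizations in Step 1 return $\operatorname{prox}_\psi x_n=Jx_n$, and Step 2 returns $P_QAz_n$.

We have

$$\zeta'=(1-h'^2-hh'')\big(1,\ h'/\sqrt{1-h'^2}\big),$$

and the first factor is positive. So $\zeta$ traces the graph of a convex function with outer normal $\mathbf n$. It follows that $\zeta(\tau)\in D$ and $P_D(\tau,0)=\zeta(\tau)$. The set $D$ contains the origin and no point $(\tau,0)$ with $\tau>0$, so $\Omega=\{0\}$. On $X$,

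$$F(z)=\tfrac12(\xi^2+h^2),\qquad G(z)=(\xi,h\lambda).$$

These formulas give $\mu$ and $\Pi$. Since $\langle G(z),z\rangle=\xi^2+ph^2$, condition (C3) holds, and

$$\|\Pi(z)\|^2\le\|z\|^2-(2-\theta)\mu(\xi^2+h^2)\le\|z\|^2-\gamma\nu\tau^2/p^2 .$$

The map $J$ is the identity on $K$. On each of the two remaining sectors of the upper half-plane, it fixes the direction of the adjacent edge of $K$ and multiplies the normal component by $\beta$. Hence $J$ is bi-Lipschitz, does not increase the norm, does not decrease $\tau$, and keeps points outside $K$ outside $K$. For small $\beta$ it maps $X$ into $S$. Induction now gives the invariance statements, (4) and (5).

Finally, $\nu_n\ge\theta_n\tau_n^{2p-2}$. If $\inf\theta_n>0$, then (5) gives $\|z_{n+1}\|\le\|z_n\|-c'\|z_n\|^{2p-1}+\delta_n$ for some $c'>0$. If also $\delta_n\to0$, this forces $z_n\to0$, and then $x_n\to0$. □

The next theorem gives the lower bounds.

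**Theorem 3.3** *Apply Algorithm 3.1 to problem (2), with $x_1\in X$ and $\delta_n\in[0,1)$.*

*(a) Let $0<\sigma_n\le4-2\gamma$, where $\sigma_n$ may depend on the iterates, and suppose that $\mu_n\le t_2$ for all $n$. Then*

$$\|x_n\|\ge\big(\tau_1^{2-2p}+Mt_2n\big)^{-1/(2p-2)} .$$

*If $\delta_n=1/(n+2)$, then also $\liminf_n n^{1/(2p-1)}\|x_n\|>0$.*

*(b) Let $\sigma_n\in[2+2\gamma,4-2\gamma]$, and let $\delta_n\le\frac12$ be nonincreasing. If the first coordinate of $x_1$ is nonzero, then (C1) holds, so (a) applies.*

*Proof* (a) For $0\le\nu\le2-\gamma$ we have $(1-\nu/p)^{2-2p}\le1+M\nu$. By (4),

$$\tau_{n+1}^{2-2p}\le\tau_n^{2-2p}+M\mu_n .$$

Summation and $\|x_n\|\ge\tau_n$ give the first bound.

Now let $\delta_n=1/(n+2)$. Choose $c'>0$ so that $Y_n=c'n^{-1/(2p-1)}$ satisfies $Y_n\le R/2$ and $t_2Y_n^{2p-1}\le\delta_nR/2$. By (4),

$$\tau_{n+1}\ge\tau_n-t_2\tau_n^{2p-1}+\delta_n(R-\tau_n).$$

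If $\tau_n\le Y_n$, then $\tau_{n+1}\ge\tau_n$. Otherwise $\tau_{n+1}\ge\gamma Y_n/2$. By induction, $\tau_n\ge\min\{\tau_1,\gamma Y_n/2\}$.

(b) Since $\mu_n\ge1+\gamma$, no $a_n$ vanishes. Let $n\ge2$. If $x_{n+1}\notin K$, then $|a_{n+1}|\ge p\kappa/\lambda_{n+1}\ge1$.

Otherwise $z_{n+1}=x_{n+1}$. Since $\tau_n\ge\delta_{n-1}R\ge\delta_nR$, we have $\tau_{n+1}\le2\tau_n$, and so

$$|a_{n+1}|\ge2^{-p-1}(\mu_n-1)|a_n| .$$

Put $a_*=2^{-p-1}$; we may assume $\lambda\le a_*$ on $S$. If $|a_n|\le a_*$, then $\mu_n\ge1/(2a_*^2)$, and hence $|a_{n+1}|\ge|a_n|$. If $|a_n|>a_*$, then $|a_{n+1}|\ge\gamma a_*^2$. Therefore $\inf|a_n|>0$, and $\mu_n\le2(1+a_n^{-2})$ is bounded. □

From now on $\theta\in[\gamma,1-\gamma]$. It is convenient to let the weight depend on the point. For a smooth function $d\ge0$ on $(0,R]$ with

$$d(\tau)+\tau|d'(\tau)|\le\kappa\tau^p,\tag{6}$$

define $\Phi:S\to S$ and an error function $E$ by

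$$\Phi(z)=J\big(d(\tau)u+(1-d(\tau))\Pi(z)\big),\qquad E=\nu+d(\tau)/\tau+|d'(\tau)| .$$

The coordinates of $\Phi(z)$ are written $\xi',\tau',a',\alpha'$, and a dot denotes differentiation along an arc. A $C^1$ arc in $S$ is *admissible* if

$$\dot a\ne0\quad\text{and}\quad|\dot\tau|/\tau\le2m(a)|\dot a|$$

along it. Horizontal segments are admissible. A point is *regular* if $|b|\ge1/\kappa$, and *exceptional* otherwise.

**Lemma 3.4** *The image under $\Phi$ of an admissible arc of regular points is admissible. Along such an arc,*

$$|\dot\alpha'|\ge e^{-ME}\frac{|\dot\alpha|}{P(a)} .\tag{7}$$

*At every regular point,*

$$|\alpha'-\arctan T(a)|\le M\min\{E,\kappa\lambda\},\qquad\tau'\le(1+M\kappa)\tau .\tag{8}$$

*Proof* By (6), $E\le\lambda^2+\lambda^2/a^2+\kappa\lambda$. Using (3) and $|a|\ge\lambda/\kappa$, we obtain

$$(1+|a|)E\le M\kappa,\qquad E\min\{1,|a|\}\le3\kappa\lambda .\tag{9}$$

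Direct calculation gives

$$(1-\mu)a=(1-\theta)a-\frac{\theta-\nu}a .$$

The two terms on the right have opposite signs. Therefore

$$|(1-\mu)\xi|\le\max\Big\{(1-\gamma)|\xi|,\frac{\tau}{p|b|}\Big\}\le(1-\gamma/2)\kappa\tau .$$

Before $J$ is applied, the second coordinate is $q\tau$, where $q=(1-d)(1-\nu/p)+dR/\tau=1+O(E)$. For small $\kappa$ this point lies in $K$, and $J$ fixes it. Thus

$$\tau'=q\tau,\qquad a'=U(1-\theta)a-W\frac\theta a,\qquad U=(1-d)q^{-p},\quad W=U\Big(1-\frac\nu\theta\Big).$$

In the coordinates $(a,\tau)$ we have $|a\partial_a\nu|+|\tau\partial_\tau\nu|\le2p\nu$. Admissibility gives $|\dot\tau/\tau|\le3|\dot a/a|$. Hence each of $q,U,W$ equals $1+O(E)$ and has derivative $O(E)|\dot a/a|$ along the arc. Since $(1-\theta)|a|+\theta/|a|=|a|T'(a)$, Lemma 2.2(a) yields

$$a'=T(a)+O(E)(1+|T(a)|),\qquad\dot a'=(1+O(E))T'(a)\dot a,\qquad\frac{\dot\tau'}{\tau'}=\frac{\dot\tau}\tau+O(E)\Big|\frac{\dot a}a\Big| .$$

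These relations and Lemma 2.2(b) give (7). They also give

$$|\alpha'-\arctan T(a)|\le\frac{ME}{1+|T(a)|}\le ME\min\{1,|a|\},$$

so (8) follows from (9).

Finally, $m(a')=(1+O(E))m(T(a))$. By Lemma 2.2(d) and (9),

$$\frac{|\dot\tau'|/\tau'}{m(a')|\dot a'|}\le\frac{2m(a)}{T'(a)m(T(a))}+ME\le2-\frac{c-M\kappa}{1+|a|}\le2$$

for small $\kappa$. □

The next lemma treats the long steps. It is here that the step for $f$ is needed.

**Lemma 3.5** *Every admissible arc is the union of at most seven subarcs: one with $b\ge1/\kappa$, one with $b\le-1/\kappa$, and at most five consisting of exceptional points. Each of the latter has an admissible image, and $|\dot\alpha'|\ge c_\kappa|\dot\alpha|$ along it. The constant $c_\kappa>0$ depends only on $p$, $\gamma$ and $\kappa$.*

*Proof* The function $a$ is monotone along the arc. Where $|a|>\kappa$, (3) gives $|b|>1/\kappa$. Where $|a|\le\kappa$,

$$\lambda\dot b=\dot a-(p-1)a\dot\tau/\tau=(1+O(\kappa))\dot a .$$

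So the three sets $\{b\ge1/\kappa\}$, $\{b\le-1/\kappa\}$ and $\{|b|<1/\kappa\}$ are subarcs. Parametrize the last one by $b$. Then $|\dot a|\le2\lambda$ and $|\dot\tau|/\tau\le M\lambda$.

In terms of $b$,

$$\nu=\theta\,\frac{1+\lambda^2b^2}{1+b^2},\qquad\Pi(z)=\frac\tau p\big(b(\lambda^2-\nu),\ p-\nu\big).$$

Let $w=d\,u+(1-d)\Pi(z)$. By (6), the function $w/\tau$ is $o(1)$-close in $C^1$ to the curve $\Gamma$ below, and $\dot w/\tau=\Gamma'+o(1)$:

$$\Gamma(b)=\Big(-\frac{\theta b}{p(1+b^2)},\ 1-\frac{\theta}{p(1+b^2)}\Big),\qquad\Gamma'(b)=\frac{\theta\,(b^2-1,\ 2b)}{p(1+b^2)^2}.$$

Here $o(1)\to0$ as $R\to0$ for fixed $\kappa$, uniformly in the arc, $\theta$ and $d$.

The curve $\Gamma$ meets $\partial K$ where $p\kappa b^2-\theta|b|+\kappa(p-\theta)=0$. For small $\kappa$ this equation has four simple roots $\pm b_1,\pm b_2$, with $0<b_1\le M\kappa$ and $2\le b_2<1/(2\kappa)$. For small $R$, therefore, $w$ meets $\partial K$ at most once near each root and nowhere else. This gives at most five subarcs, on each of which $J$ is linear.

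Put $N=\tau'\dot\xi'-p\xi'\dot\tau'$, so that $\dot a'=N/(\tau'h(\tau'))$. We claim that

$$|N|\ge c_\kappa\tau^2,\qquad2|N|\ge\sqrt{h(\tau')^2+\xi'^2}\;|\dot\tau'| .\tag{10}$$

First replace $w/\tau$ by $\Gamma$, put $\beta=0$, and normalize $\tau=1$. Then $\tau'\ge\frac12$. We show that $N\ne0$ and $|N|\ge|\xi'\dot\tau'|$ on each closed piece. By symmetry we may take $b\ge0$.

*Case 1: $0\le b\le b_1$.* Here $J$ is the identity, $|\dot\xi'|\ge c$, and $|\xi'\dot\tau'|\le M\kappa^2$. Both assertions hold for small $\kappa$.

*Case 2: $b_1\le b\le b_2$.* Here $J$ projects onto the ray through $(-\kappa,1)$. Thus $\xi'=-\kappa\tau'$, and $\dot\tau'$ is a positive multiple of $\kappa(1-b^2)+2b\ge\kappa$. Hence $N=(p-1)|\xi'|\dot\tau'>0$.

*Case 3: $b_2\le b\le1/\kappa$.* Here $J$ is the identity, $\xi'<0$, and $\dot\xi',\dot\tau'>0$. Hence $N>p|\xi'|\dot\tau'$.

By compactness in $(b,\theta)$, the quantity $2|N|-|\xi'\dot\tau'|$ has a positive lower bound for fixed $\kappa$. Since $h(\tau')/\tau=o(1)$, (10) follows for small $\beta$ and $R$.

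As $m(a')\ge(1+a'^2)^{-1/2}$, (10) implies admissibility. We also have $\tau/2\le\tau'\le2\tau$, so $|\dot a'|\ge c_\kappa/\lambda$ and $|a'|\le M/\lambda$. After decreasing $c_\kappa$, we get $|\dot\alpha'|\ge2c_\kappa\lambda\ge c_\kappa|\dot\alpha|$. □

Fix maps $\Phi_0,\dots,\Phi_{\ell-1}$ of the above form, and let $T_0,\dots,T_{\ell-1}$ be the Boole maps with the same parameters $\theta_k$. A *regular stretch* is an orbit $z_0,\dots,z_\ell$ of the maps $\Phi_k$ whose first $\ell$ points are regular. Its *word* $\omega$ lists the signs of $a_0,\dots,a_{\ell-1}$.

Let $I_\omega$ be the set of initial angles of the exact orbits $\hat a_{k+1}=T_k(\hat a_k)$ with the signs $\omega$. The sets $I_\omega$ are disjoint intervals, and $T_{\ell-1}\circ\dots\circ T_0$ maps each of them onto the full interval of angles. We allow $\ell=0$.

**Lemma 3.6** *(a) Along an admissible arc whose points follow regular stretches with word $\omega$,*

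$$\Big|\frac{d\alpha_\ell}{d\alpha_0}\Big|\ge\frac{1}{|I_\omega|}\exp\Big(-M-M\sum_{k<\ell}E_k\Big).$$

*(b) Let $0<\eta\le1$. The sum of $|I_\omega|$ over the words of all regular stretches with $\lambda_k\ge\eta$ for $k<\ell$ is at most $Me^{-c\eta\ell}$.*

*Proof* Compare a regular stretch with any exact orbit having the same word. By Lemma 2.2(b), the inverse branches of $T_k$ contract angles by the factor $1-\gamma$. So (8) gives

$$|\alpha_k-\hat\alpha_k|\le\pi(1-\gamma)^{\ell-k}+M\sum_{j=k}^{\ell-1}(1-\gamma)^{j-k}\min\{E_j,\kappa\lambda_j\}.\tag{11}$$

(a) Summing (11) yields $\sum_k|\alpha_k-\hat\alpha_k|\le M+M\sum_kE_k$. By the mean value theorem, we can choose the exact orbit so that $\pi\prod_kP_k(\hat a_k)=|I_\omega|$. Now multiply the inequalities (7), and use the Lipschitz continuity of $\log P_k$.

(b) By (8), $\lambda_j\le(1+M\kappa)^{j-k}\lambda_k$ for $j\ge k$. For small $\kappa$, the last term of (11) is therefore at most $\lambda_k$. Regularity gives $|\alpha_k|\ge\arctan(\lambda_k/\kappa)>3\lambda_k$. Hence $|\hat a_k|>\eta$ whenever $\pi(1-\gamma)^{\ell-k}\le\eta$.

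Thus every exact orbit starting in one of the intervals in question avoids $[-\eta,\eta]$, except possibly during its last $M\log(2/\eta)$ steps. Since $\eta\log(2/\eta)$ is bounded, Lemma 2.3 proves (b). □

The numbers $\kappa,\beta,R$ are now fixed, and the constants may depend on them. We return to the iteration of Lemma 3.2.

**Lemma 3.7** *There is $c_1>0$ with the following property. Prescribe $\theta_k\in[\gamma,1-\gamma]$ and $\delta_k\in[0,1)$, and let $n\ge2$, $0<Y\le R$ and $B\ge0$. Let $\mathcal B$ be the set of $z_1\in S$ whose orbits satisfy*

$$\tau_k\ge Y\ \text{ and }\ \delta_k\le c_1\tau_k^p\quad(1\le k\le n),\qquad\sum_{k=1}^n\frac{\delta_k}{\tau_k}\le B .$$

*Then*

$$\operatorname{area}(\mathcal B)\le\exp\Big(M\big(B+\log(2/Y)\big)\log n-c\,nY^{p-1}\Big).\tag{12}$$

*Proof* Fix a smooth function $\chi$ with values in $[0,1]$ that vanishes on $[0,\frac12]$ and equals 1 on $[1,\infty)$. Put $d_k(\tau)=\delta_k\chi(c_1\tau^p/\delta_k)$, with $d_k=0$ if $\delta_k=0$. Then

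$$d_k+\tau|d_k'|\le M\min\{\delta_k,c_1\tau^p\},$$

so (6) holds for small $c_1$. The corresponding maps $\Phi_k$ agree with the algorithm along every orbit starting in $\mathcal B$.

Consider such an orbit. By (5), $\|z_{k+1}\|\le\|z_k\|\exp(-c\nu_k+\delta_k/\tau_k)$, and by (4), $\|z_{n+1}\|\ge\gamma Y/2$. With $B'=B+\log(2/Y)$, it follows that

$$\sum_{k=1}^nE_k\le MB' .\tag{13}$$

An exceptional point has $\nu\ge\gamma\kappa^2/2$. Hence at most $MB'$ of the points $z_1,\dots,z_n$ are exceptional.

Fix a horizontal section of $S$ at a height $\tau\ge Y$. Apply Lemmas 3.4 and 3.5 repeatedly. This divides the section into finitely many intervals, each labelled by an itinerary of length $n$ in two regular symbols and five exceptional symbols. On each interval, $\alpha_{n+1}$ is a strictly monotone $C^1$ function of $\alpha_1$.

An itinerary with $j$ exceptional symbols contains $j+1$ regular words $\omega^0,\dots,\omega^j$, some possibly empty. At the points of $\mathcal B$ in its interval, Lemma 3.5, Lemma 3.6(a) and (13) give

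$$\Big|\frac{d\alpha_{n+1}}{d\alpha_1}\Big|\ge\frac{e^{-MB'}}{\prod_{i=0}^j|I_{\omega^i}|}.$$

The range of $\alpha_{n+1}$ has length at most $\pi$. These points therefore have angular measure at most $\pi e^{MB'}\prod_i|I_{\omega^i}|$.

There are at most $(5n)^j$ choices of the exceptional times and symbols. For each choice, sum over the words using Lemma 3.6(b) with $\eta=Y^{p-1}$. The lengths of the words add up to $n-j$. So the angular measure of $\mathcal B$ in the section is at most

$$\pi e^{MB'}\sum_{j\le MB'}(5n)^jM^{j+1}e^{-c\eta(n-j)}\le\exp(MB'\log n-c\eta n).$$

Finally, $d\xi=h(1+a^2)\,d\alpha\le MY^{-p}\,d\alpha$ on the section, by (3). This factor is absorbed into the exponential, and integration in $\tau$ proves (12). □

We can now prove the speed-up.

**Theorem 3.8** *Apply Algorithm 3.1 to problem (2), with $x_1\in X$ and $\sigma_n\in[2\gamma,2-2\gamma]$. Assume that the sequences $\{\sigma_n\}$ and $\{\delta_n\}$ do not depend on $x_1$. There are constants $c_2,M_2>0$, depending only on $p$ and $\gamma$, such that the following hold.*

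*(a) Let $\varepsilon>0$ be sufficiently small, and let $0\le\delta_n\le c_2\varepsilon^p/\log(1/\varepsilon)$ for all $n$. Then, outside a set of starting points of area at most $\exp(-\log^2(1/\varepsilon))$, we have $\|x_n\|\le\varepsilon$ for some*

$$n\le M_2\,\varepsilon^{-(p-1)}\log^2(1/\varepsilon).$$

*(b) If $\delta_n=0$ for all $n$, then for almost every $x_1$,*

$$\|x_n\|=O\Big(\big(n^{-1}\log^2n\big)^{1/(p-1)}\Big).$$

*(c) If $\delta_n=1/(n+2)$, then for almost every $x_1$,*

$$\liminf_{n\to\infty}\Big(\frac n{\log n}\Big)^{1/p}\|x_n\|<\infty\qquad\text{and}\qquad\sup_n\mu_n=\infty .$$

*Proof* (a) Put $L=\log(1/\varepsilon)$, $Y=\varepsilon/3$ and $n=\lfloor M_2\varepsilon^{1-p}L^2\rfloor-1$. If $\tau_k<Y$ for some $k\le n$, then (3) and (5) give $\|x_{k+1}\|\le2Y+\delta_k\le\varepsilon$.

Otherwise $z_1$ belongs to the set $\mathcal B$ of Lemma 3.7, with $B=3c_2n\varepsilon^{p-1}/L$. For small $\varepsilon$ we have $\log n\le pL$. The exponent in (12) is then at most

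$$ML^2+(Mc_2-c)\,n\varepsilon^{p-1}.$$

Choose $c_2$ small and then $M_2$ large, so that this is at most $-2L^2$. Passing from $z_1=Jx_1$ to $x_1$ multiplies areas by at most $1/\beta$. This proves (a).

(b) Apply (a) with $\varepsilon=2^{-j}$. The areas of the exceptional sets are summable, so almost every $x_1$ lies in only finitely many of them. By (5), $\|x_n\|$ is nonincreasing. Hence, for all large $j$, we have $\|x_n\|\le2^{-j}$ whenever $n\ge Mj^22^{j(p-1)}$. This is the stated rate.

(c) Put $Y_k=(M_0\log k/k)^{1/p}$, where $M_0$ is a large constant. Let $k_0\ge3$ be so large that $Y_k\le R$ and $\delta_k\le c_1Y_k^p$ for $k\ge k_0$. Consider the set of points $z_{k_0}\in S$ whose subsequent orbits satisfy $\tau_k\ge Y_k$ for all $k\ge k_0$.

Apply Lemma 3.7 to the steps $k_0,\dots,n$, with $Y=Y_n$ and

$$B=\sum_{k=k_0}^n\frac1{kY_k}\le\frac M{Y_n}.$$

Here $M$ does not depend on $M_0$. Since $nY_n^{p-1}=M_0\log n/Y_n$, the exponent in (12) is at most

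$$M\log^2n+(M-cM_0)\frac{\log n}{Y_n}$$

for $n\ge2k_0$. For large $M_0$ this tends to $-\infty$. The set under consideration is therefore null.

Each map $\Pi$ is rational on $\{\tau>0\}$. Its Jacobian determinant on $\xi=0$ is $(1-\theta/\lambda^2)(1-\theta/p)$, which does not vanish identically. So $\Pi$ is a local diffeomorphism outside a null set, and preimages of null sets under $\Pi$ are null. The same is true for the anchor step and for $J$. Hence the corresponding set of starting points $x_1$ is null.

Taking the union over $k_0$, we find that almost every run has $\tau_k<Y_k$ infinitely often. At those times $\|x_{k+1}\|\le2Y_k+\delta_k$, which proves the first assertion. Since $1/p>1/(2p-1)$, Theorem 3.3(a) shows that these runs have unbounded step-sizes. □

*Remark 1*

(1) In Theorem 3.8(c), Assumption A, (C2) and (C3) hold, and every run converges. Nevertheless (C1) fails almost everywhere in $X$. On this problem, the convergence theorem of [17] covers only a null set of these runs, and all runs that it covers are slow.

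(2) Theorem 3.8(a) includes the weights $\delta_n=1/(n+n_0)$ with $n_0\ge\varepsilon^{-p}\log(1/\varepsilon)/c_2$. They tend to zero and have a divergent sum, as required in [17].

(3) On problem (2), the PPCQ of [8] with $\rho_n=1$ is the iteration of Lemma 3.2 with $\delta_n=0$ and a fixed $\mu\in(0,1)$. This corresponds to parameters $\theta_n\le\mu$ that depend on the iterates, so Theorem 3.3(a) applies. The advantage of the adaptive step-size, reported numerically in [17], is therefore a difference of exponents on this problem.

(4) We do not prove that the exponents in Theorem 3.8 are optimal, or that the rate in (c) holds along the whole sequence. Other anchors and the value $\sigma_n=2$ are not treated. The proof also does not cover $f=0$, because without $J$ the quantity $N$ in Lemma 3.5 vanishes somewhere on $\Gamma$.

## 4 An illustrative example

**Example 4.1** Take $p=2$ and $\gamma=\frac14$ in (2). Table 1 compares a fixed step-size with the adaptive step-sizes for $\sigma_n=3$ and $\sigma_n=1$. Its entries follow from Theorems 3.3 and 3.8 and are not numerical measurements. The constant $c'>0$ may depend on the run.

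**Table 1** Example 4.1: bounds on the error $\|x_n\|$

| Step-size | Starting points in $X$ | $\delta_n=0$ | $\delta_n=1/(n+2)$ |
|---|---|---|---|
| Fixed $\mu\in(0,1)$ | all | $\ge c'n^{-1/2}$ | $\ge c'n^{-1/3}$ |
| Adaptive, $\sigma_n=3$ | all with $\xi\ne0$ | $\ge c'n^{-1/2}$ | $\ge c'n^{-1/3}$ |
| Adaptive, $\sigma_n=1$ | almost all | $O(n^{-1}\log^2n)$ | $O(\sqrt{\log n/n})$ along a subsequence |

## 5 Conclusion

We constructed planar monotone split equilibrium problems on which the bounded step-size hypothesis of [17] has a polynomial cost. On these problems, relaxation parameters in a fixed compact subinterval of $(0,2)$ reduce the iteration count to its square root, up to logarithms. This holds outside a very small set of starting points when the anchor weights are small in terms of the tolerance, and almost everywhere when there is no anchoring. With the weights used in [17], the hypothesis fails almost everywhere and a faster rate holds along a subsequence. It remains open whether that rate holds along the whole sequence.
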